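\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\bxp}{\boxplus}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\mathrm d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\luni}{\ell_{\rm uni}}
\newcommand{\lgap}{\ell_{\rm gap}}
\newcommand{\ledge}{\ell_{\rm edge}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title[Sharp thresholds in free convolution]{Sharp thresholds for
invertibility and spectral accuracy in free additive convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

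\begin{document}

\begin{abstract}
Olver and Nadakuditi compute a compactly supported free convolution with
spectral accuracy when it is square root decaying on one interval and has a
univalent Cauchy transform. We determine how far their assumptions on one
input can be replaced by a bound on its width. Fix a measure $\mu_A$, not a
point mass, and let $\mu$ range over all probability measures on $[0,\ell]$.
If $\mu_A$ has a univalent Cauchy transform (respectively, connected support),
we find the exact range of $\ell$ for which every $\mu_A\bxp\mu$ inherits that
property. When $\mu_A$ is square root decaying with a positive $C^2$ factor,
the second threshold is also where uniform geometric convergence ends, for
every deterministic algorithm that takes $n$ adaptive linear measurements of
$\mu$. Below it, the optimal worst-case error in the density decays
geometrically, at a rate equal to an extremal conformal modulus. At it, the
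decay is not geometric. Above it, the error is at least $c/n$. Requiring $\mu$
to have a univalent Cauchy transform moves this transition to the rank-one
outlier threshold, which can be larger by an arbitrary factor.
\end{abstract}

\maketitle

\section{Introduction}

We locate the limits, in terms of the width of one input, of the approach to
free additive convolution developed by Olver and Nadakuditi \cite{ON}. Their
method recovers $\mu_A\bxp\mu$ from its inverse Cauchy transform. For compactly
supported measures, it needs an output that is square root decaying on a single
interval and whose Cauchy transform is one-to-one. To secure this,
\cite[Theorem 2.2]{ON} assumes that $\mu_A$ is such a measure and that $\mu$ is
a Jacobi measure with a one-to-one Cauchy transform. Yet the method is also
applied there to eigenvalue counting measures, which have neither property.
This raises two questions. When can the assumptions on $\mu$ be dropped? And
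when they cannot, is some other method spectrally accurate?

Later work has widened the class of inputs. Bao, Erd\H os and Schnelli
\cite{BES} obtain one interval and square root decay for two Jacobi-type inputs
with exponents in $(-1,1)$. Belinschi, Bercovici and Ho \cite{BBH} show that the
support is connected whenever both inputs have connected support. They also
extend the bounds of Moreillon and Schnelli \cite{MS} on the number of
components, bounds which grow with the number of components of the inputs.
Chen and Olver \cite{CO} bound the number of inverses of a Cauchy transform in
terms of its density. Cortinovis and Ying \cite{CY} give a contour integral
algorithm under the hypotheses of \cite{ON}, and Kargin \cite{K} proves that the
output density is stable at nondegenerate points of the bulk. We know of no
published result that gives the thresholds below, or a lower bound valid for
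all algorithms.

Table~\ref{tab:results} summarizes our answers. The first two rows need neither
smoothness nor compact support of $\mu_A$. In the last two rows we also find
the best geometric rate, and show that the error is at least $c/n$ beyond the
threshold. Thus, even under the hypotheses of \cite{ON}, no algorithm based on
linear measurements is spectrally accurate uniformly in $\mu$ once
$\ell>\ledge$. These are worst-case statements, and they are compatible with
fast convergence for each individual smooth input.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Fixed input $\mu_A$ & Input $\mu$ on $[0,\ell]$ & Property & Exact range\\
\midrule
univalent & arbitrary & output always univalent & $\ell\le\luni$\\
connected support & arbitrary & support always connected & $\ell\le\lgap$\\
regular & arbitrary & uniform geometric convergence & $\ell<\lgap$\\
regular & univalent & uniform geometric convergence & $\ell<\ledge$\\
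\bottomrule
\end{tabular}
\medskip
\caption{Theorems \ref{thm:uni}, \ref{thm:gap} and \ref{thm:rate}. The measure
$\mu_A$ is not a point mass.}
\label{tab:results}
\end{table}

\subsection{Classes of measures, three lengths and the main idea}

For a probability measure $\mu$ and $w\notin\supp\mu$, write
\[
G_\mu(w)=\int\frac{\ud\mu(x)}{w-x},\quad
I_\mu(w)=\int\frac{\ud\mu(x)}{|w-x|^2},\quad
F_\mu=\frac1{G_\mu},\quad h_\mu(w)=F_\mu(w)-w .
\]
Throughout, $\mu_A$ is a fixed probability measure other than a point mass, and
$G_A,I_A,F_A,h_A$ are its transforms. The upper half plane is $\C^+$.

\begin{Def}
A measure is \emph{univalent} if its Cauchy transform is one-to-one on $\C^+$.
It is \emph{regular} if it has density $\psi(x)\sqrt{(x-a)(b-x)}$ on an interval
$[a,b]$, where $\psi\in C^2[a,b]$ is strictly positive, and \emph{analytic} if
$\psi$ is also analytic on $[a,b]$. A regular univalent measure is
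\emph{invertible}. We denote by $\cP_\ell$ the probability measures on
$[0,\ell]$, and by $\cU_\ell$ the univalent ones.
\end{Def}

This is the compactly supported case of invertibility in \cite{ON}, with $\psi$
required to be positive and $C^2$.

\begin{Def}
For $\eta\notin\supp\mu_A$ with $y=G_A(\eta)\ne0$, put
\[
\rho(\eta)=\frac1{|y|^2}-\frac1{I_A(\eta)},\qquad \theta(\eta)=\rho(\eta)|y|^2 .
\]
By Cauchy--Schwarz, $0<\theta<1$. Let
\begin{equation}\label{lambda}
\lambda(\eta)=\begin{cases}2\sqrt{\rho(1-\theta)},&\theta\le\frac12,\\
1/|y|,&\theta\ge\frac12.\end{cases}
\end{equation}
Define $\luni=\inf\{\lambda(\eta):\eta\in\C^+,\ \theta(\eta)<\frac12\}$. When
$\supp\mu_A$ is connected, define also (with $\inf\emptyset=\infty$)
\[
\lgap=\inf_{\eta\in\R\setminus\supp\mu_A}\lambda(\eta),\qquad
\ledge=\inf_{\eta\in\R\setminus\supp\mu_A}\frac1{|G_A(\eta)|}.
\]
\end{Def}

The length $\ledge$ is the size at which a rank-one perturbation creates an
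outlying eigenvalue, as found by Benaych-Georges and Nadakuditi \cite{BGN}.
Since $2\sqrt{\theta(1-\theta)}\le1$, we have $\lgap\le\ledge$.

The main idea is that both failures of invertibility have the same cause: a
second branch of $G_\mu^{-1}$ passes the sign test used in \cite{ON} to prune
sample points. Whether a point $w$ passes depends only on $G_\mu(w)$ and
$I_\mu(w)$. These two numbers give the mean and variance of the tilted measure
$|w-x|^{-2}\ud\mu(x)/I_\mu(w)$, which still lives on $[0,\ell]$. The question
thus becomes a moment problem of order two, whose extremal measures have two
atoms. The same calculation decides whether the convolution depends on $G_\mu$
only away from $[0,\ell]$, and this governs the cost of computing it.

Section~\ref{sec:reg} proves the thresholds for invertibility.
Section~\ref{sec:rec} proves the upper and lower bounds for algorithms.
Section~\ref{sec:ex} evaluates the thresholds and the rate in examples. The
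appendices contain a stability estimate and the facts we need from potential
theory.

\section{Regularity of free convolution and its limits}\label{sec:reg}

We use subordination in the following form \cite{Bi}, \cite[Theorem 4.1]{BB}.
For every probability measure $\mu$ there are analytic maps
$\omega_\mu,\eta_\mu:\C^+\to\C^+$ such that $\omega=\omega_\mu(z)$,
$\eta=\eta_\mu(z)$ and $y=G_{\mu_A\bxp\mu}(z)$ satisfy
\begin{equation}\label{sub}
G_\mu(\omega)=G_A(\eta)=y,\qquad z=\omega+\eta-1/y .
\end{equation}
Equivalently,
\begin{equation}\label{subh}
\omega=z+h_A(\eta),\qquad \eta=z+h_\mu(\omega).
\end{equation}
Both $h_A$ and $h_\mu$ have nonnegative imaginary part on $\C^+$. So $\omega$ is
a fixed point of a self-map of $\C^+$ other than the identity, and the solution
in $\C^+\times\C^+$ is unique by the Schwarz lemma.

If $\omega,\eta\in\C^+$ satisfy $G_\mu(\omega)=G_A(\eta)=y$, then
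\[
\Im(\omega+\eta-1/y)=|\Im y|\left(1/I_\mu(\omega)-\rho(\eta)\right).
\]
Hence such a pair solves \eqref{sub} for some $z\in\C^+$ if and only if
\begin{equation}\label{test}
\rho(\eta)\,I_\mu(\omega)<1 .
\end{equation}

We also need a local version. Let $\eta_0\notin\supp\mu_A$ be real with
$y_0=G_A(\eta_0)\neq0$. Near $y_0$ put $R(y)=G_A^{-1}(y)-1/y$, using the branch
through $\eta_0$. Then $R'(y_0)=\rho(\eta_0)$. Wherever $G_\mu(w)$ is close to
$y_0$, define $H_\mu(w)=w+R(G_\mu(w))$. By uniqueness,
\begin{equation}\label{local}
\omega_\mu(H_\mu(w))=w\qquad\text{whenever } w\in\C^+ \text{ and } H_\mu(w)\in\C^+ .
\end{equation}
For compactly supported $\mu_A$ this applies equally to $\eta_0=\infty$,
$y_0=0$, where $R$ is the $R$-transform and $R'(0)=\Var\mu_A$.

The extremal inputs are the following.

\begin{lem}\label{lem:two}
Let $y\in\C$ and $\kappa>0$ satisfy $\kappa|y|^2<\frac12$. Put
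\[
L=2\sqrt{\kappa(1-\kappa|y|^2)},\qquad w=\frac L2+\kappa\bar y,\qquad
\nu=\frac{|w|^2\delta_0+|w-L|^2\delta_L}{2\kappa}.
\]
Then $\nu\in\cP_L$, $G_\nu(w)=y$ and $I_\nu(w)=1/\kappa$. If $y$ is real, then
$0<w<L$.
\end{lem}

\begin{proof}
We have $|w|^2+|w-L|^2=L^2/2+2\kappa^2|y|^2=2\kappa$ and
$G_\nu(w)=(2\bar w-L)/(2\kappa)=y$. Each atom contributes $1/(2\kappa)$ to
$I_\nu(w)$. Finally, $\kappa|y|<L/2$ because $\kappa|y|^2<\frac12$.
\end{proof}

\begin{Th}\label{thm:uni}
Suppose $\mu_A$ is univalent. Then $\mu_A\bxp\mu$ is univalent for every
$\mu\in\cP_\ell$ if and only if $\ell\le\luni$. For $\ell>\luni$ there is a
counterexample with two atoms.
\end{Th}

\begin{proof}
Suppose $G_{\mu_A\bxp\mu}$ takes a value $y$ at two points of $\C^+$. The two
solutions of \eqref{sub} have the same $\eta$, since $\mu_A$ is univalent. So
their other components $w,w'$ are distinct, and $G_\mu(w)=G_\mu(w')$ says that
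$1/(w-x)$ and $1/(\bar w'-x)$ are orthogonal in $L^2(\mu)$. Bessel's inequality
for the constant function gives
\[
t+t'\le1,\qquad\text{where } t=|y|^2/I_\mu(w),\quad t'=|y|^2/I_\mu(w').
\]
By \eqref{test}, $t$ and $t'$ both exceed $\theta=\theta(\eta)$. Thus
$\theta<t<1-\theta$, and in particular $\theta<\frac12$.

Write $I=I_\mu(w)$. Under the probability measure $|w-x|^{-2}\ud\mu(x)/I$, the
mean of $|w-x|^2$ is $1/I$ and the mean of $\bar w-x$ is $y/I$. A measure on
$[0,\ell]$ has variance at most $\ell^2/4$, so
\[
\frac{\ell^2}4\ge\frac1I-\frac{|y|^2}{I^2}=\frac{t(1-t)}{|y|^2}
>\frac{\theta(1-\theta)}{|y|^2}=\frac{\lambda(\eta)^2}4 .
\]
Hence $\ell>\luni$.

Conversely, suppose $\eta\in\C^+$ has $\theta(\eta)<\frac12$ and
$\lambda(\eta)<\ell$. Apply Lemma~\ref{lem:two} with $y=G_A(\eta)$ and $\kappa$
slightly larger than $\rho(\eta)$, so that $L<\ell$. The equation $G_\nu=y$ is
quadratic, and its roots sum to $L+1/y$. Its second root is therefore
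$w'=L/2+(|y|^{-2}-\kappa)\bar y\in\C^+$, and
\[
1/I_\nu(w')=\Im w'/|\Im y|=|y|^{-2}-\kappa>\kappa>\rho(\eta).
\]
So $w\ne w'$ and both pass the test \eqref{test}. Thus $G_{\mu_A\bxp\nu}$ takes
the value $y$ twice.
\end{proof}

On the real line we use a second form of the variance bound. Expanding
$\int x(\ell-x)|w-x|^{-2}\ud\mu(x)\ge0$ at $w=u+iv\notin\supp\mu$ gives
\begin{equation}\label{moment}
\left(u(\ell-u)+v^2\right)I_\mu(w)+(2u-\ell)\Re G_\mu(w)\ge1
\qquad(\mu\in\cP_\ell).
\end{equation}

\begin{lem}\label{lem:elem}
Let $y\in\R$, $\rho>0$ and $\theta=\rho y^2$, and define $\lambda$ by
\eqref{lambda}. If $0\le u\le\ell$ and $u(\ell-u)/\rho+(2u-\ell)y\ge1$, then
$\ell\ge\lambda$. If the left side exceeds one, then $\ell>\lambda$.
\end{lem}

\begin{proof}
With $s=2u-\ell$, the hypothesis reads
$\ell^2\ge(s-2\rho y)^2+4\rho(1-\theta)$. This settles $\theta\le\frac12$. If
$\theta\ge\frac12$ and $\ell<1/|y|$, then
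\[
u(\ell-u)/\rho\le\tfrac12(\ell^2-s^2)y^2<\tfrac12(1-s^2y^2)\le1-sy,
\]
a contradiction. For the strict form, multiply $u$ and $\ell$ by a factor
slightly less than one.
\end{proof}

\begin{Th}\label{thm:gap}
Suppose $\mu_A$ has connected support. Then $\mu_A\bxp\mu$ has connected support
for every $\mu\in\cP_\ell$ if and only if $\ell\le\lgap$. For $\ell>\lgap$ there
is a counterexample with two atoms.
\end{Th}

\begin{proof}
Write $G=1/F$ for the Cauchy transform of the output. We first describe the
complement of its support, and then prove the two implications.

(Step 1) Suppose $u\notin\supp\mu$ and $\eta\notin\supp\mu_A$ are real, with
\begin{equation}\label{realpair}
G_\mu(u)=G_A(\eta)=y,\qquad \rho(\eta)I_\mu(u)<1 .
\end{equation}
Then $H_\mu'(u)=1-\rho(\eta)I_\mu(u)>0$. By \eqref{local}, $\omega_\mu$ continues
analytically across $x=H_\mu(u)$ as the inverse of $H_\mu$. So $G$ is analytic
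and real near $x$, and $x$ lies off the support.

Conversely, let $x$ be a real point off the support with $G(x)\ne0$. The
imaginary parts of $\omega_\mu(z)$ and $\eta_\mu(z)$ lie between $\Im z$ and
$\Im F(z)$. By reflection, both functions are analytic and real near $x$, with
derivative at least one. Inverting them shows that $u=\omega_\mu(x)$ and
$\eta=\eta_\mu(x)$ lie off the supports of $\mu$ and $\mu_A$. Differentiating
\eqref{sub} gives $1=|G'(x)|(1/I_\mu(u)-\rho(\eta))$, so \eqref{realpair} holds.

(Step 2) Suppose the output has a bounded gap. Choose $x$ in it with
$G(x)\neq0$, and take $u,\eta,y$ from Step 1. If $u$ lies to the right of
$\supp\mu$, then $y>0$, so $\eta$ lies to the right of $\supp\mu_A$. On these two
half-lines, $F_\mu$ and $F_A$ increase to infinity and are concave, by their
Nevanlinna representations. Hence
\begin{equation}\label{Z}
Z(f)=F_\mu^{-1}(f)+F_A^{-1}(f)-f
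\end{equation}
is convex. Also $Z(1/y)=x$, and the inequality in \eqref{realpair} is the same
as $Z'(1/y)>0$. It therefore persists for all $f>1/y$, and by Step 1 the support
misses $[x,\infty)$. This is impossible. Likewise $u$ is not to the left of
$\supp\mu$. So $0<u<\ell$, and \eqref{moment} and \eqref{realpair} give
\[
u(\ell-u)/\rho(\eta)+(2u-\ell)y>1 .
\]
By Lemma~\ref{lem:elem}, $\ell>\lambda(\eta)\ge\lgap$.

(Step 3) Suppose $\lambda(\eta)<\ell$ at a real point $\eta\notin\supp\mu_A$, and
let $y=G_A(\eta)$. We find $\nu\in\cP_\ell$ with two atoms and a point $u$
between them satisfying \eqref{realpair}. If $\theta(\eta)<\frac12$, use
Lemma~\ref{lem:two} with $\kappa$ slightly larger than $\rho(\eta)$. Otherwise
$1/|y|<\ell$, and by reflection we may take $y>0$. Put the atoms at $0$ and
$\ell$, take $u$ slightly less than $1/y$, and fix the masses by $G_\nu(u)=y$.
As $u\uparrow1/y$, the mass at $\ell$ decreases to zero and
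$\rho(\eta)I_\nu(u)\to\theta(\eta)<1$.

By Step 1, $x=H_\nu(u)$ is off the support. If the support missed $[x,\infty)$,
then $\omega_\nu$ would increase continuously from $u$ to infinity on that
half-line while avoiding $\supp\nu$, again by Step 1. But $\nu$ has an atom to
the right of $u$. The same argument applies on the left, so $x$ lies in a
bounded gap.
\end{proof}

From now until Section~\ref{sec:ex}, $\mu_A$ is regular with support $[a,b]$, and
\[
(\cC,\ell_*)\quad\text{is either}\quad(\cP_\ell,\lgap)\quad\text{or}\quad(\cU_\ell,\ledge).
\]
Both classes are weakly compact, the second by Hurwitz's theorem.

\begin{Def}
We denote by $E_\mu$ the closure, in the extended plane, of $\omega_\mu(\C^+)$
together with its mirror image in the real axis.
\end{Def}

\begin{Th}\label{thm:sep}
Suppose $\mu_A$ is regular. If $\ell<\ell_*$, there is $d>0$ such that
$\operatorname{dist}(E_\mu,[0,\ell])\ge d$ for all $\mu\in\cC$. Moreover,
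$\mu_A\bxp\mu$ is then regular, and it is analytic unless $\mu$ is a point mass.
If $\ell\ge\ell_*$, then $E_\nu$ meets $[0,\ell]$ for some $\nu\in\cC$.
\end{Th}

\begin{proof}
We use the facts in Proposition~\ref{prop:facts} throughout.

(Step 1: separation) Suppose $w_j=\omega_{\mu_j}(z_j)\to u\in[0,\ell]$ with
$\mu_j\in\cC$. We show that $\ell\ge\ell_*$. Put $\eta_j=\eta_{\mu_j}(z_j)$.
Since $\Im h_A(\eta_j)\le\Im w_j\to0$, a subsequence of $\eta_j$ converges to a
point $\eta\in(\R\cup\{\infty\})\setminus(a,b)$. Along it,
$G_{\mu_j}(w_j)\to y=G_A(\eta)$, which is real. Insert \eqref{test} in
\eqref{moment} and pass to the limit. Lemma~\ref{lem:elem} gives
$\ell\ge\lambda(\eta)\ge\lgap$.

For univalent inputs we can say more. The Joukowsky map
\begin{equation}\label{X}
X(\zeta)=\ell(1+\zeta)^2/(4\zeta)
\end{equation}
takes the unit disk onto the complement of $[0,\ell]$. If $\mu\in\cU_\ell$, then
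$G_\mu\circ X$ is univalent in the disk, because $G_\mu$ exchanges the two half
planes and is one-to-one on $\R\setminus[0,\ell]$. Its derivative at zero is
$4/\ell$. Koebe's growth theorem \cite{D} gives
\[
|G_\mu(X(\zeta))|\ge\frac{4|\zeta|}{\ell(1+|\zeta|)^2}.
\]
Hence $|y|\ge1/\ell$, and so $\ell\ge\ledge$.

(Step 2: square root decay) Let $\ell<\ell_*$. Given separation, the argument is
that of \cite{ON,BES}. A point mass only translates $\mu_A$, so suppose
$\mu\in\cC$ is not one. By Proposition~\ref{prop:stab}, $\omega=\omega_\mu$ and
$\eta=\eta_\mu$ extend continuously to $\R$. Imaginary parts in \eqref{subh} give
$\hat I_A(\eta)\hat I_\mu(\omega)\le1$, with $\hat I$ as in
Appendix~\ref{app:A}. Since $\hat I_A$ blows up at $[a,b]$, we have
$\eta(x)\notin[a,b]$. Put
\[
J(z)=1-h_A'(\eta(z))\,h_\mu'(\omega(z)).
\]
For real $x$ we have $\Im\omega=\hat I_A(\eta)\Im\eta$, so $\omega(x)$ and
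$\eta(x)$ are both real or both non-real.

Where they are non-real, $|h_A'(\eta)|<\hat I_A(\eta)$, because $\hat\mu_A$ has
infinite support. Thus $J\ne0$, and by the implicit function theorem the output
density is positive and analytic at such $x$.

Where they are real, they lie both to the right of $[0,\ell]$ and $[a,b]$, or
both to the left. In the first case $x=Z(f)$, with $Z$ as in \eqref{Z} and
$f=F_A(\eta)$. Here $Z'(f)=J/(F_\mu'F_A')\ge0$ and $Z''>0$. By Step 1 of the
previous proof, these $x$ form a closed half-line $[b_\mu,\infty)$, and $J$
vanishes on it exactly at $b_\mu$. As $Z''>0$, the output Cauchy transform is a
real power series in $\sqrt{z-b_\mu}$ near $b_\mu$, with nonzero linear term. The
second case gives a half-line $(-\infty,a_\mu]$ in the same way. So the output
is analytic with support $[a_\mu,b_\mu]$. We record that
\begin{equation}\label{J}
J(z)\ne0\quad\text{for } z\in(\C^+\cup\R)\setminus\{a_\mu,b_\mu\}.
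\end{equation}

(Step 3: contact) We have $\omega_{\delta_t}(z)=t+F_A(z-t)$ and
$\ledge=\min(F_A(b),-F_A(a))$. So if $\ell\ge\ledge$, either $\delta_0$ or
$\delta_\ell$ serves as $\nu$.

There remains $\cC=\cP_\ell$ with $\lgap\le\ell<\ledge$. The value $\lgap$ is
attained by $\lambda$ at some $\eta\in(\R\cup\{\infty\})\setminus(a,b)$. There
$\theta<\frac12$, since otherwise $\lambda\ge\ledge$. In particular
$\eta\ne a,b$. Take $\nu$ and $w\in(0,\lgap)$ from Lemma~\ref{lem:two}, with
$y=G_A(\eta)$ and $\kappa=\rho(\eta)$. Then $H_\nu'(w)=0$. If $H_\nu$ were a
constant $x$, we would have $G_A(x+h_\nu)=G_\nu$ with $h_\nu$ a M\"obius map, and
$G_A$ would be rational. So $H_\nu-H_\nu(w)$ has a zero of finite order at least
two at $w$. Hence $\Im H_\nu>0$ at points of $\C^+$ arbitrarily near $w$, and
$w\in E_\nu$ by \eqref{local}.
\end{proof}

\begin{cor}
Suppose $\mu_A$ is invertible. If $\ell<\min(\luni,\lgap)$, then $\mu_A\bxp\mu$ is
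invertible for every $\mu\in\cP_\ell$. If $\ell>\min(\luni,\lgap)$, this fails for
some $\mu\in\cP_\ell$ with two atoms.
\end{cor}

\section{Recovering a free convolution from linear measurements}\label{sec:rec}

Let $p_\mu$ be the density of $\mu_A\bxp\mu$. It exists and is bounded uniformly
in $\mu$, by \eqref{sub} and the boundedness of $G_A$.

\begin{Def}
An \emph{algorithm with $n$ measurements} applies $n$ real linear functionals to
$\mu$ in turn and then returns a function $\tilde p$. Each functional, and
$\tilde p$, may depend in any deterministic way on $\mu_A$ and on the values
already seen. We denote by $e_n(\cC)$ the infimum, over all such algorithms, of
$\sup_{\mu\in\cC}\|p_\mu-\tilde p\|_\infty$.
\end{Def}

Moments, Chebyshev coefficients and samples of the density are all
measurements. A value of $G_\mu$ counts as two. Arithmetic is not counted.

When $E_\mu$ misses $[0,\ell]$, the ring domain between these two sets is
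conformally equivalent to an annulus $1<|\zeta|<e^m$. We write $m(E_\mu)$ for its
modulus $m$, and put $m(E_\mu)=0$ when the sets meet.

\begin{Th}\label{thm:rate}
Suppose $\mu_A$ is regular, and let $(\cC,\ell_*)$ be $(\cP_\ell,\lgap)$ or
$(\cU_\ell,\ledge)$. Then
\[
\lim_{n\to\infty}e_n(\cC)^{1/n}=e^{-m_*},\qquad m_*=\inf_{\nu\in\cC}m(E_\nu),
\]
and $m_*>0$ if and only if $\ell<\ell_*$. If $\ell>\ell_*$, then
$e_n(\cC)\ge c/n$ for some $c=c(\mu_A,\ell)>0$ and all $n\geq1$. The same
conclusions hold, with the same $m_*$, when the error is measured only on the
analytic members of $\cC$ with support $[0,\ell]$.
\end{Th}

The criterion for $m_*>0$ is Theorem~\ref{thm:sep}. We prove the rest in three
parts. Moduli of this kind are classical in the approximation of a Cauchy
transform on a \emph{given} set; see \cite{BPS,BBL}. Here the set depends on
the unknown measure. The lower bounds use the standard device of two inputs
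that an algorithm cannot tell apart \cite{TWW}.

\subsection{Attaining the rate}

If $m_*=0$, the upper bound follows from the boundedness of $p_\mu$. Assume
therefore that $\ell<\ell_*$. Fix $0<\epsilon<m_*$ and put
$\delta_n=e^{-n(m_*-\epsilon)}$.

\begin{algorithm}\label{alg}
Recovery near a reference measure $\nu\in\cC$. The input $\mu$ is known to lie in
a weak neighbourhood $V\subset\cC$ of $\nu$.

\smallskip\noindent{\bf 1:} Fix a closed symmetric neighbourhood $\Gamma$ of
$E_\nu$ with $m(\Gamma)>m_*-\epsilon$. Using Appendix~\ref{app:B}, choose a real
rational function $W=P/Q$ of degree at most $n$ with
$\max_{[0,\ell]}|W|\le C\delta_n\min_\Gamma|W|$. Measure
$\int x^jQ(x)^{-1}\ud\mu(x)$ for $0\le j<n$.

\smallskip\noindent{\bf 2:} Let $[a_\nu,b_\nu]=\supp(\mu_A\bxp\nu)$. Measure the
first $\lceil\epsilon n\rceil$ Taylor coefficients of $G_\mu$ at each of the real
points $\omega_\nu(a_\nu)$ and $\omega_\nu(b_\nu)$.

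\smallskip\noindent{\bf 3:} Return $p_{\mu'}$ for any $\mu'\in V$ with the same
measurements.
\end{algorithm}

\begin{propo}\label{prop:upper}
If $V$ is small enough, independently of $n$, then the error of
Algorithm~\ref{alg} is $O(\delta_n)$ uniformly on $V$.
\end{propo}

\begin{proof}
Let $\Delta=G_{\mu'}-G_\mu$. We bound $|G_A(\eta_\mu(z))-G_A(\eta_{\mu'}(z))|$ for
$z$ in a half disk whose diameter contains all the output supports. By
Proposition~\ref{prop:stab}, shrinking $V$ brings the subordination functions
uniformly close to those of $\nu$ there. At bounded points at distance at least
$d/2$ from $[0,\ell]$, we have $|h_\mu-h_{\mu'}|\le C|\Delta|$.

Consider first $z$ near $a_\nu$ or $b_\nu$. By Step 2 and the Schwarz lemma,
$|\Delta|\le C(2s/d)^{\epsilon n}$ on disks of radius $s$ about the two expansion
points. Fix $s$ so small that $|h_\mu-h_{\mu'}|\le C_1\delta_n^{10}$ on these
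disks. For $V$ small, $n$ large and $z$ within a small fixed distance $s'$ of
$a_\nu$ or $b_\nu$, the point $z'=z+iC_1\delta_n^{10}$ is mapped into one of the
disks by $\omega_{\mu'}$. Apply Proposition~\ref{prop:stab} to the pairs
$(\mu,\mu')$ and $(\mu',\mu')$. This gives
$|\eta_\mu(z)-\eta_{\mu'}(z)|\le C\delta_n^2$. As $G_A$ is H\"older continuous with
exponent $\frac12$, the error is $O(\delta_n)$.

Now let $z$ be at distance at least $s'$ from $a_\nu$ and $b_\nu$. As a function of
$x$, the quotient $(1-W(x)/W(w))/(w-x)$ is a polynomial of degree less than $n$
divided by $Q$. So Step 1 gives, for $w\in\Gamma$,
\[
\Delta(w)=\frac1{W(w)}\int\frac{W(x)}{w-x}\,\ud(\mu'-\mu)(x)=O(\delta_n).
\]
Let $(\omega,\eta)$ and $(\omega',\eta')$ solve \eqref{subh} for $\mu$ and $\mu'$.
Let $D_A$ be the divided difference of $h_A$ at $\eta,\eta'$, and $D_\mu$ that of
$h_\mu$ at $\omega,\omega'$. For $V$ small, $\omega'\in\Gamma$, and subtracting the
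two systems gives
\[
(\eta-\eta')(1-D_AD_\mu)=h_\mu(\omega')-h_{\mu'}(\omega')=O(\delta_n).
\]
If $\nu$ is not a point mass, $1-D_AD_\mu$ is uniformly close to the function $J$
of $\nu$, which is bounded away from zero by \eqref{J}. If $\nu$ is a point mass,
then $D_\mu$ is uniformly small, and $D_A$ is bounded because $\eta$ and $\eta'$
stay away from $a$ and $b$. In both cases $\eta-\eta'=O(\delta_n)$, and $G_A$ is
Lipschitz at these points.
\end{proof}

Finitely many such neighbourhoods cover $\cC$. Measures sharing many moments are
uniformly close in the weak topology. So a fixed number of moments singles out
a neighbourhood containing $\mu$. Following these with Algorithm~\ref{alg} uses
$(1+2\epsilon)n+O(1)$ measurements. Letting $\epsilon\to0$ gives
$\limsup e_n^{1/n}\le e^{-m_*}$.

\subsection{The rate cannot be improved}

To obtain analytic inputs we dilate in the variable of \eqref{X}. For
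$\mu\in\cP_\ell$ and $0<r<1$, define $\mu^{(r)}$ by
\[
G_{\mu^{(r)}}(X(\zeta))=r^{-1}G_\mu(X(r\zeta)).
\]
This is a probability measure, whose density at $x=X(e^{i\varphi})$ is
\[
\frac{1-r^2}{2\pi r^2}\sqrt{x(\ell-x)}\int\frac{\ud\mu(t)}{|X(re^{i\varphi})-t|^2}.
\]
The denominator is a polynomial in $x$ and $t$, positive on $[0,\ell]^2$, so
$\mu^{(r)}$ is analytic. The map $\mu\mapsto\mu^{(r)}$ is linear and preserves
univalence. As $r\to1$ it tends to the identity, uniformly on $\cP_\ell$ in the
weak topology.

\begin{propo}\label{prop:lower}
For every $\ell>0$ and $\nu\in\cC$, we have
$\liminf e_n^{1/n}\ge e^{-m(E_\nu)}$, even on the analytic members of $\cC$ with
support $[0,\ell]$.
\end{propo}

\begin{proof}
Fix $\epsilon>0$. Removing the discrete zero set of $G_A'\circ\eta_\nu$ from $\C^+$
leaves a domain. Apply \eqref{inner} to its image under $\omega_\nu$. We obtain a
compact set $S\subset\C^+$ on which $G_A'\circ\eta_\nu\ne0$, and a compact set
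$\Gamma$ with $m(\Gamma)<m(E_\nu)+\epsilon$, covered by
$\omega_\nu(\operatorname{int}S)$ and its mirror image. By
Proposition~\ref{prop:facts} and Hurwitz's theorem, the nonvanishing and the
covering persist for $\mu_0=\nu^{(r)}$ when $r$ is close to one. Fix such an $r$
for which $\Gamma_r=X(rX^{-1}(\Gamma))$ also has $m(\Gamma_r)<m(E_\nu)+\epsilon$.

Let $N=n+2$, and take $t_1,\dots,t_N$ from Proposition~\ref{prop:cauchy} for
$\Gamma_r$. For $\mathbf c\in\R^N$ with $\sum c_j=0$ and $\|\mathbf c\|_\infty=1$, put
\[
\mu_{\mathbf c}=\mu_0+N^{-2}\sum_j c_j\,\delta_{t_j}^{(r)} .
\]
For large $N$ this is an analytic probability measure. It is univalent if $\nu$
is, since $G_{\mu_{\mathbf c}}\circ X$ then converges uniformly to a univalent
function on a disk of radius greater than one. Run the algorithm on $\mu_0$. The
$n$ functionals it selects impose $n$ further linear conditions on $\mathbf c$. So
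some $\mu_{\mathbf c}$ produces the same run, and the error is at least half of
$\sigma=\|p_{\mu_{\mathbf c}}-p_{\mu_0}\|_\infty$.

For $z\in S$, let $(\omega,\eta,y)$ and $(\omega',\eta',y')$ solve \eqref{sub} for
$\mu_0$ and $\mu_{\mathbf c}$. Then $|y-y'|\le C\sigma$. For large $N$, $\eta'$ is
uniformly close to $\eta$, and $G_A'(\eta)\ne0$, so $|\eta-\eta'|\le C\sigma$. By
\eqref{subh}, $|\omega-\omega'|\le C\sigma$. Hence
\[
|G_{\mu_{\mathbf c}}(\omega)-G_{\mu_0}(\omega)|
\le|G_{\mu_{\mathbf c}}(\omega)-G_{\mu_{\mathbf c}}(\omega')|+|y'-y|\le C\sigma .
\]
It follows that $N^{-2}|\sum_j c_j/(w-t_j)|\le C\sigma$ on $\Gamma_r$.
Proposition~\ref{prop:cauchy} now gives
$\sigma\ge cN^{-3}e^{-N(m(E_\nu)+\epsilon)}$.
\end{proof}

\subsection{Beyond the threshold}

For $\ell>\ell_*$ there is a window in $[0,\ell]$ where small oscillations of the
input pass to the output without being smoothed.

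\begin{propo}\label{prop:bumps}
Let $\ell>\ell_*$. There is $c>0$ such that for every $N$ there is an affine family
$\mu_{\mathbf c}\in\cC$, $\mathbf c\in[-1,1]^N$, with
\[
\|p_{\mu_{\mathbf c}}-p_{\mu_{\mathbf c'}}\|_\infty\ge c/N
\qquad\text{whenever }\|\mathbf c-\mathbf c'\|_\infty\ge1 .
\]
\end{propo}

\begin{proof}
(Step 1: the family) There are $\nu\in\cC$ and $u\in(0,\ell)$ satisfying
\eqref{realpair}. For $\cP_\ell$, use Step 3 in the proof of
Theorem~\ref{thm:gap}. For $\cU_\ell$, we may assume by reflection that
$F_A(b)<\ell$. Then take $\nu=\delta_0$ and $u\in(F_A(b),\ell)$, so that
$\rho I_\nu=\theta<1$. In either case put $\beta=H_\nu'(u)>0$.

Fix a smooth $\chi\ge0$, supported in $(0,\ell)$ and equal to one near $u$. Fix a
smooth $\phi$, supported in $(0,1)$, with $\int\phi=0$ and $\max|\phi|=1$. For a
small $\tau>0$, put $s=\tau/N$ and
\[
\ud\pi_{\mathbf c}=\tau s\Big[\chi(x)+\sum_{j=0}^{N-1}c_j\,
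\phi\Big(\frac{x-u}s-j\Big)\Big]\ud x,\qquad
\mu_{\mathbf c}=\Big(1-\tau s\int\chi\Big)\nu+\pi_{\mathbf c}.
\]
Then $\mu_{\mathbf c}\in\cP_\ell$. The Cauchy transform of $\phi$ and its derivative
are continuous up to $\R$ and $O((1+|w|)^{-2})$. Summing over $j$ gives
\begin{equation}\label{bump}
|G_{\pi_{\mathbf c}}|\le C_0\tau s,\qquad |G_{\pi_{\mathbf c}}'|\le C_0\tau
\qquad\text{on }\C^+\cup\R .
\end{equation}
Here $C_0\ge1$, and all constants are independent of $\tau$, $N$ and $\mathbf c$.

If $\nu=\delta_0$, then $wG_{\mu_{\mathbf c}}(w)$ and $-w^2G_{\mu_{\mathbf c}}'(w)$ are
both $1+O(\tau)$ on $\C^+$. This follows from \eqref{bump} for $|w|\le2\ell$, and
from the smallness of the mass of $\pi_{\mathbf c}$ for $|w|\ge2\ell$. So
$\Re F_{\mu_{\mathbf c}}'>0$ on the convex set $\C^+$, and
$\mu_{\mathbf c}\in\cU_\ell$.

(Step 2: the outputs) On $U=\{w\in\C^+:|w-u|<3\tau\}$, \eqref{bump} gives
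\[
G_{\mu_{\mathbf c}}'=G_\nu'(u)+O(\tau),\qquad
H_{\mu_{\mathbf c}}=H_\nu+O(\tau s),\qquad H_{\mu_{\mathbf c}}'=\beta+O(\tau).
\]
Let $\Delta=G_{\mu_{\mathbf c'}}-G_{\mu_{\mathbf c}}$. The input densities differ by at
least $\tau s$ at some $x\in[u,u+\tau]$, so $|\Im\Delta(x)|\ge\pi\tau s$. At
$w=x+is/C_0$, \eqref{bump} then gives
\[
|\Im\Delta(w)|\ge(\pi-2)\tau s,\qquad|\Delta(w)|\le2C_0\tau s .
\]
The point $z=H_{\mu_{\mathbf c}}(w)$ has $\Im z=\beta s/C_0+O(\tau s)>0$. Since
$H_{\mu_{\mathbf c'}}(w)-z=O(\tau s)$, Rouch\'e's theorem on the disk of radius
$s/(2C_0)$ about $w$ gives $w'\in U$ with $H_{\mu_{\mathbf c'}}(w')=z$. By
\eqref{local}, the two output Cauchy transforms at $z$ are
$y=G_{\mu_{\mathbf c}}(w)$ and $y'=G_{\mu_{\mathbf c'}}(w')$. With $\rho$ as in
\eqref{realpair},
\[
w'-w=-(\rho+O(\tau))(y'-y),\qquad
y'-y=(G_\nu'(u)+O(\tau))(w'-w)+\Delta(w).
\]
Hence $(\beta+O(\tau))(y'-y)=\Delta(w)$. For a small fixed $\tau$ this gives
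$|\Im(y'-y)|\ge\tau s/\beta$. On the other hand, the Poisson formula gives
$|\Im(y'-y)|\le\pi\|p_{\mu_{\mathbf c}}-p_{\mu_{\mathbf c'}}\|_\infty$.
\end{proof}

To finish the proof of Theorem~\ref{thm:rate}, take $N=n+1$ and run the algorithm
on $\mu_{\mathbf 0}^{(r)}$. Some $\mathbf c_r$ with $\|\mathbf c_r\|_\infty=1$ gives an
input $\mu_{\mathbf c_r}^{(r)}$ with the same run. Let $r\to1$ along a sequence for
which $\mathbf c_r$ converges. The outputs converge weakly, and the supremum norm is
lower semicontinuous under weak convergence. So the worst error on these
analytic inputs is at least $c/(2N)$. \qed

\begin{remark}
On $\cU_\ell$ the lower bounds also cover algorithms that evaluate $G_\mu^{-1}$ at
points of its domain, with each evaluation counted twice. If the base measure
answers $G_\mu^{-1}(y)=w$, a competitor gives the same answer as soon as it
satisfies the two real linear conditions $G_\mu(w)=y$.
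\end{remark}

\begin{remark}
Taking $\mathbf c\in\{-1,1\}^N$ gives $2^N$ outputs that are pairwise at least $c/N$
apart. So for $\ell>\ell_*$, any encoding of the outputs to accuracy $\epsilon$
needs at least $c'/\epsilon$ bits in the worst case, for small $\epsilon$. No
replacement for the Chebyshev basis can avoid this.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The three lengths differ}

For $0\le\gamma<1$, let $\mu_A$ be the free Meixner law with density
\[
\frac{(1-\gamma)\sqrt{4-x^2}}{2\pi\left((1-\gamma)^2+\gamma x^2\right)}.
\]
For $\eta=\zeta+1/\zeta$ with $|\zeta|<1$, we have $F_A(\eta)=1/\zeta+\gamma\zeta$, so
$\mu_A$ is invertible. With $t=|\zeta|^2$ we find $1-\theta=(1-t)/(1-\gamma t)$. Thus
$\theta<\frac12$ exactly when $t<1/(2-\gamma)$, and there
\[
\lambda=2\sqrt{(1-\gamma)(1-t)}\;\frac{|1+\gamma\zeta^2|}{1-\gamma t}.
\]
The last factor is at least one, with equality for imaginary $\zeta$. For real
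$\zeta$, the derivative of $\lambda$ in $t$ has the sign of the nonincreasing function
$4\gamma(1-t)-1+\gamma^2t^2$, so the infimum occurs at an end of the range. Hence
\[
\luni=\frac{2(1-\gamma)}{\sqrt{2-\gamma}},\qquad
\lgap=\min\left(1+\gamma,\;2\sqrt{1-\gamma}\right),\qquad
\ledge=1+\gamma .
\]

For $\gamma>2\sqrt3-3$, the first gap is opened by two equal atoms, before any
rank-one perturbation can create an outlier. As $\gamma\to1$, both $\lgap/\luni$
and $\ledge/\lgap$ tend to infinity. For $\luni<\ell<\lgap$, some outputs are not
invertible, although uniform geometric convergence is still possible. For
$\lgap\le\ell<\ledge$, it is possible for univalent inputs but not for all inputs.

\subsection{The semicircle}

The case $\gamma=0$ is the standard semicircle, with $\lgap=\ledge=1$,
$\luni=\sqrt2$ and $\rho\equiv1$. Let $\ell<1$, and let $\nu\in\cP_\ell$ have mean
$t$. Its variance is at most $t(\ell-t)$. By \eqref{test} and Jensen's inequality,
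$E_\nu$ misses the disk $|w-t|<r$, where $r^2=1-t(\ell-t)$. The map
$w\mapsto rw/(1-t(\ell-w))$ takes this disk to the unit disk and $[0,\ell]$ to
$[0,r\ell]\subset[0,\ell]$. So $m(E_\nu)$ is at least the modulus of the unit disk
slit along $[0,\ell]$, with equality for $\nu=\delta_0$. This is Gr\"otzsch's ring
\cite[Chapter II]{LV}. For both classes, therefore,
\[
\lim_{n\to\infty}e_n^{1/n}
=\exp\left(-\frac{\pi K(\sqrt{1-\ell^2})}{2K(\ell)}\right),
\]
where $K(k)$ is the complete elliptic integral of the first kind with modulus $k$.

\subsection{The Cauchy distribution}

Here $F_A(\eta)=\eta+i$. With $v=\Im\eta$, we have $\theta<\frac12$ exactly when
$v>1$, and there $\lambda=2|\eta+i|\sqrt v/(v+1)$. Thus $\luni=2$. After scaling,
Theorem~\ref{thm:uni} says that $G_\mu$ is univalent on $\Im w>\ell/2$ for all
$\mu\in\cP_\ell$. This special case is contained in a theorem of Thale \cite{T}.

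\section{Extensions}

The following questions are not settled here:
\begin{itemize}
\item The exact order of $e_n$ for $\ell\ge\ell_*$. We have proved only lower bounds
in this range.
\item A practical version of Algorithm~\ref{alg}. Our analysis counts exact
measurements, and does not address arithmetic cost or rounding.
\item The corresponding thresholds for free multiplication by a general measure.
\end{itemize}

\appendix

\section{Properties of the transforms and of the subordination functions}\label{app:A}

For compactly supported $\mu$, we have \cite{M}
\[
h_\mu(w)=-\int x\,\ud\mu(x)+\int\frac{\ud\hat\mu(s)}{s-w},
\]
where $\hat\mu\ge0$ has mass $\Var\mu$ and is supported in the convex hull of
$\supp\mu$. We put
\[
\hat I_\mu(w)=\int\frac{\ud\hat\mu(s)}{|s-w|^2}=\frac{I_\mu(w)}{|G_\mu(w)|^2}-1,
\qquad\text{so that}\qquad \Im h_\mu(w)=\hat I_\mu(w)\Im w .
\]

\begin{propo}\label{prop:facts}
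Suppose $\mu_A$ is regular with support $[a,b]$.
\begin{enumerate}
\item $G_A$ extends to $\C^+\cup\R$ without zeros. It is H\"older continuous with
exponent $\frac12$, and Lipschitz away from $a$ and $b$.
\item $h_A$ is bounded, $\Im h_A>0$ on $\C^+\cup(a,b)$, and $\hat\mu_A$ has infinite
support.
\item $I_A$ and $\hat I_A$ tend to infinity at every point of $[a,b]$. The functions
$\rho,\theta,\lambda$ extend continuously to $\C^+\cup\R\cup\{\infty\}$, with
$\rho>0$ everywhere, $\theta=1$ on $[a,b]$ and $\rho(\infty)=\Var\mu_A$.
\item $\omega_\mu$ and $\eta_\mu$ depend continuously on $\mu\in\cP_\ell$, locally
uniformly in $\C^+$.
\end{enumerate}
\end{propo}

\begin{proof}
The continuity in (1) is the Plemelj--Privalov theorem \cite{Mu}, applied to the
density and, locally in $(a,b)$, to its derivative. The rest of (1) and (2)
follow from $\psi>0$. For (3), note that $\int(t-x)^{-2}\ud\mu_A(x)=\infty$ for
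$t\in[a,b]$, and use Fatou's lemma. At infinity use
\[
I_A(\eta)-|G_A(\eta)|^2=\frac12\iint
\frac{(x-x')^2\,\ud\mu_A(x)\,\ud\mu_A(x')}{|\eta-x|^2|\eta-x'|^2}.
\]
For (4), the functions $\omega_\mu(z)-z$ are uniformly bounded by \eqref{subh}. Every
subsequential limit solves the limiting system, whose solution is unique.
\end{proof}

\begin{propo}\label{prop:stab}
Suppose $\mu_A$ is regular and $\operatorname{dist}(E_\mu,[0,\ell])\ge d>0$ for all
$\mu\in\cC$. Let $\mu,\mu'\in\cC$, let $z,z'\in\C^+$ lie in a fixed bounded set, and
suppose that $\delta=|(h_\mu-h_{\mu'})(\omega_{\mu'}(z'))|$ is at most $\Im z'$. Then
\[
|\eta_\mu(z)-\eta_{\mu'}(z')|^5\le C\left(|z-z'|+\delta\right).
\]
Consequently, $\omega_\mu(z)$ and $\eta_\mu(z)$ extend to jointly continuous functions
on $\cC\times(\C^+\cup\R)$.
\end{propo}

\begin{proof}
Write $(\omega,\eta)$ and $(\omega',\eta')$ for the two solutions. They are bounded, by
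\eqref{subh} and the separation. So $A=\hat I_A(\eta)$ and $A'=\hat I_A(\eta')$ are
bounded below. We have $\eta'=z''+h_\mu(\omega')$, where $|z''-z'|=\delta$ and hence
$\Im z''\ge0$. Taking imaginary parts gives $\hat I_\mu(\omega)\le1/A$ and
$\hat I_\mu(\omega')\le1/A'$.

Let $D_A$ and $D_\mu$ be the divided differences of $h_A$ at $\eta,\eta'$ and of $h_\mu$
at $\omega,\omega'$. By Cauchy--Schwarz, $|D_\mu|\le(AA')^{-1/2}\le C$. Subtracting the
two systems gives
\[
(\eta-\eta')(1-D_AD_\mu)=z-z''+D_\mu(z-z').
\]
It is therefore enough to show that $1-|D_A|^2/(AA')\ge c|\eta-\eta'|^4$.

Let $s$ and $t$ be independent random variables with laws
$|s-\eta|^{-2}\ud\hat\mu_A(s)/A$ and $|t-\eta'|^{-2}\ud\hat\mu_A(t)/A'$. Lagrange's
identity gives
\[
1-\frac{|D_A|^2}{AA'}=\frac{|\eta-\bar\eta'|^2}2\,
\mathbb E\frac{(s-t)^2}{|t-\eta|^2|s-\eta'|^2}
\ge c|\eta-\eta'|^2\,\mathbb E(s-t)^2 .
\]
The law of $s$ dominates $c\hat\mu_A/A$, and $\hat\mu_A$ is not a point mass. Hence
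$\Var s\ge c/A\ge c'\,\mathbb E|s-\eta|^2$, and similarly for $t$. Since
$\mathbb E(s-t)^2\ge\Var s+\Var t$, we obtain
\[
|\eta-\eta'|^2\le3\,\mathbb E\left(|\eta-s|^2+(s-t)^2+|t-\eta'|^2\right)
\le C\,\mathbb E(s-t)^2 ,
\]
as required.

The case $\mu=\mu'$ shows that the functions $\eta_\mu$, and hence $\omega_\mu$, are
equicontinuous on bounded sets. Together with Proposition~\ref{prop:facts}(4),
this gives the last assertion.
\end{proof}

\section{Condensers and Cauchy systems}\label{app:B}

Let $\Gamma$ be a compact subset of the extended plane that misses $[0,\ell]$. We
denote by $m(\Gamma)$ the least Green energy of a probability measure on $\Gamma$,
relative to the complement of $[0,\ell]$. For a continuum this is the modulus used
in Section~\ref{sec:rec}. Let
\[
Z_n(\Gamma)=\inf_W\frac{\max_{[0,\ell]}|W|}{\min_\Gamma|W|},
\]
where $W$ ranges over nonzero rational functions of degree at most $n$. When
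$m(\Gamma)<\infty$, Gonchar's theorem \cite{G}, \cite[Section VIII.3]{ST} states that
\begin{equation}\label{gonchar}
Z_n(\Gamma)\ge e^{-nm(\Gamma)},\qquad \lim_{n\to\infty}Z_n(\Gamma)^{1/n}=e^{-m(\Gamma)}.
\end{equation}
For symmetric $\Gamma$, real functions attain the same limit: use
$W(x)\overline{W(\bar x)}$ with $W$ of degree $\lfloor n/2\rfloor$.

We use three standard continuity properties. First, $m$ is continuous along
decreasing sequences of compact sets. Second,
$m(X(rX^{-1}(\Gamma)))\to m(\Gamma)$ as $r\to1$, by the formula for the Green function
of the disk. Third, if $\Omega$ is the union of a domain in $\C^+$ and its mirror
image, then
\begin{equation}\label{inner}
m(\overline\Omega)=\inf\{m(\Gamma):\Gamma\subset\Omega\text{ compact}\}.
\end{equation}
When $\overline\Omega$ misses $[0,\ell]$, this holds because a domain is not thin at
any of its boundary points \cite[Theorem 3.8.3]{R}. Otherwise $\Omega$ contains arcs
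of arbitrarily large hyperbolic diameter in the complement of $[0,\ell]$. Their
moduli tend to zero by Gr\"otzsch's theorem \cite[Chapter II]{LV}, so both sides
vanish.

The last estimate uses extremal points of the kind introduced by Bagby \cite{Ba}.

\begin{propo}\label{prop:cauchy}
Let $\Gamma\subset\C\setminus[0,\ell]$ be compact with $m(\Gamma)<\infty$. There is
$c>0$ such that for every $N$ there are $t_1,\dots,t_N\in[0,\ell]$ with
\[
\max_{w\in\Gamma}\Big|\sum_{j=1}^N\frac{c_j}{w-t_j}\Big|
\ge\frac cN\,e^{-Nm(\Gamma)}\|\mathbf c\|_\infty\qquad\text{for all }\mathbf c\in\R^N .
\]
\end{propo}

\begin{proof}
Let $V_N$ be the maximum of $|\det[1/(w_i-t_j)]_{i,j\le N}|$ over $w_i\in\Gamma$ and
$t_j\in[0,\ell]$. Add a pair $(w,t)$ to an extremal system of size $N-1$. By Cauchy's
determinant formula, this multiplies the modulus of the determinant by
\[
\frac{|W(t)|}{|w-t|\,|W(w)|},\qquad\text{where } W(x)=\prod_{j<N}\frac{x-t_j}{x-w_j}.
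\]
So $V_N\ge c\,e^{-Nm(\Gamma)}V_{N-1}$ by \eqref{gonchar}. By Cramer's rule, every entry
of the inverse of an extremal matrix of size $N$ has modulus at most $V_{N-1}/V_N$.
The points $t_j$ of that matrix have the required property.
\end{proof}

\end{document}
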